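# A Short Proof of Mixing in Irregular Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber's thesis studies a discrete diffusion in which every hyperedge moves probability from its densest vertex to its least dense one. Its main theorem says that on any hypergraph of conductance $\phi$, the Lovász–Simonovits curve of this process flattens exponentially fast. We give a short, self-contained proof, based on one inequality about a single hyperedge. The proof needs no auxiliary walk, no padding of degrees and no Cheeger inequality. It allows arbitrary weights, starting distributions and tie-breaking. We obtain the decay $e^{-\phi^2t/4}$, which is the rate derived and used in the thesis. The printed statement of the theorem omits the factor $1/4$, and we show by an example that it is false in that form.

## Contents

1. Introduction
2. Background
3. Mixing in irregular hypergraphs
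4. Discussion of the mixing result
5. Conclusion and further work

## 1 Introduction

Local clustering by random walks depends on a *mixing* theorem: either the walk quickly approaches its stationary distribution, or one of its sweep cuts has small conductance. For graphs, the method of Lovász and Simonovits [8] gives such a theorem, and it underlies the algorithms of [9] and [2].

For hypergraphs, Huber [4] analyzes a discrete process which he attributes, together with its analysis in the regular case, to unpublished work of Sheth et al. At each step the hypergraph is collapsed to a graph that depends on the current distribution, and the walk moves on that graph. The difficulty is that the graph is chosen before the step, while the sweep cuts to be controlled are chosen after it. A hyperedge may cross such a cut although its collapsed edge does not. The thesis deals with this by building a second graph, making room in it by doubling all degrees, and comparing the two walks vertex by vertex.

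We bound the total probability of a set directly. The flow into the set through a cut hyperedge is at most the density of one of its outside vertices minus the density of one of its inside vertices. Summing this over the cut gives the Lovász–Simonovits recursion for every set, with the cut weight of the hypergraph itself.

Section 2 fixes notation and reviews earlier work. Section 3 contains the whole proof. Section 4 compares it with the existing arguments and explains why the exponent printed in [4, Theorem 4] needs a correction.

## 2 Background

### 2.1 Hypergraphs

Let $H=(V,E,w)$ be a finite hypergraph with positive weights and no isolated vertices. Hyperedges are nonempty, and singletons (self-loops) are allowed. We write

$$d(v)=\sum_{e\ni v}w(e),\qquad \mathrm{vol}(S)=\sum_{v\in S}d(v),\qquad N=\mathrm{vol}(V),\qquad \hat k=\min(k,N-k).$$

Let $\partial S$ be the set of hyperedges meeting both $S$ and $V\setminus S$, and let $\delta(S)$ be their total weight. A nonempty proper subset $S$ of volume $k$ has conductance $\phi(S)=\delta(S)/\hat k$. The conductance of $H$ is the least of these values.

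The indicator vectors of a vertex and of a set are $\chi_v$ and $\chi_S$. The stationary distribution is $\pi=d/N$, and $p(S)$ means $\sum_{v\in S}p(v)$.

### 2.2 The Lovász–Simonovits curve

The *density* of a probability vector $p_t$ is $f_t(v)=p_t(v)/d(v)$. Order the vertices by decreasing density, breaking ties in any way. The initial segments of this order are the *sweep cuts* of $p_t$. Following [8, 9], define for $0\le k\le N$

$$I_t(k)=\max\Big\{\langle f_t,x\rangle \;:\; 0\le x(v)\le d(v)\text{ for all }v,\ \ \sum_v x(v)=k\Big\}.\tag{1}$$

The maximum is attained by filling the vertices greedily in the chosen order. Hence $I_t(\mathrm{vol}(S))=p_t(S)$ for each sweep cut $S$, and $I_t$ is linear between consecutive sweep volumes. So $I_t$ is concave, and it is the curve used in [4].

### 2.3 Diffusions on hypergraphs

Diffusion from the densest to the least dense vertex of each hyperedge goes back to Louis [7] and to Chan, Louis, Tang and Zhang [3], who prove a Cheeger inequality for it. Ameranis et al. [1] show that a discrete version contracts the variance at a rate given by the Poincaré constant.

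The Lovász–Simonovits method has been applied to hypergraph PageRank by Takai et al. [10] and by Liu et al. [6]. A PageRank vector is a fixed point, so one vector determines both the flows and the sweep cuts, and the difficulty described above does not arise. Kamal and Bagchi [5] prove a Lovász–Simonovits theorem for a different, linear diffusion.

## 3 Mixing in irregular hypergraphs

We prove the following theorem for the process recalled in Section 3.1. The step length $h$ is called $dt$ in [4].

**Theorem 1.** *Let $0<h\le\frac12$, let $p_0$ be any probability vector, and put $\beta=\max_v p_0(v)/d(v)$. Let $t\in\{0,h,2h,\dots\}$. Suppose that all nonempty proper sweep cuts of $p_h,p_{2h},\dots,p_t$ have conductance at least $\phi\ge0$ in $H$. (This holds in particular if $H$ has conductance at least $\phi$.) Then, for every $k\in[0,N]$,*

$$I_t(k)\le\sqrt{\beta\hat k}\;e^{-\phi^2t/4}+\frac kN.\tag{2}$$

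The theorem contains all three mixing bounds of the thesis:

- If $H$ is unweighted, then $\beta\le1$. This gives the main result, [4, Theorem 4], with the exponent of [4, Lemma 3.7 and (91)].
- If $H$ is $d$-regular, then $\beta\le1/d$. This gives [4, (92)].
- If $p_0=\chi_{v_0}$, then $\beta=1/d(v_0)$. This gives the bound of [4, Section 4.2.2].

### 3.1 Preliminaries

At time $t$, choose in each hyperedge $e$ a vertex $v_e^+$ of largest density and a vertex $v_e^-$ of smallest density, breaking ties in any way. Put $\Delta_e=f_t(v_e^+)-f_t(v_e^-)$. In one step, $e$ sends probability $h\,w(e)\Delta_e$ from $v_e^+$ to $v_e^-$:

$$p_{t+h}=p_t+h\sum_{e\in E}w(e)\,\Delta_e\,\big(\chi_{v_e^-}-\chi_{v_e^+}\big).\tag{3}$$

This is the rule $p_{t+h}=\big((1-h)I+hA_tD^{-1}\big)p_t$ of [4], written edge by edge. There $D=\mathrm{diag}(d)$, and $A_t$ is the adjacency matrix of the graph with an edge $v_e^+v_e^-$ of weight $w(e)$ for each $e$, together with loops that restore the degrees $d$. The transition matrix is column-stochastic, so each $p_t$ is a probability vector.

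### 3.2 One step across a cut

**Lemma 3.1.** *Let $S\subseteq V$ be any set, with $k=\mathrm{vol}(S)$ and $\delta=\delta(S)$. Then $\delta\le\hat k$ and*

$$p_{t+h}(S)\le(1-2h)\,I_t(k)+h\,I_t(k-\delta)+h\,I_t(k+\delta).\tag{4}$$

*Proof.* Write $f=f_t$. For $e\in\partial S$, let $a_e$ minimize $f$ on $e\cap S$, and let $b_e$ maximize $f$ on $e\setminus S$. Then

$$f(a_e)\le f(v_e^+)-\Delta_e\,\chi_S(v_e^-),\qquad f(b_e)\ge f(v_e^+)-\Delta_e\,\chi_S(v_e^+).$$

Indeed, the first is an equality if $v_e^-\in S$, and the second is an equality if $v_e^+\notin S$. Otherwise they only say that $f(a_e)\le\max_e f$ and $f(b_e)\ge\min_e f$. Subtracting gives

$$\Delta_e\big(\chi_S(v_e^-)-\chi_S(v_e^+)\big)\le f(b_e)-f(a_e).\tag{5}$$

Let $x$ equal $d$ on $S$ and $0$ elsewhere, and set

$$x^-=x-\sum_{e\in\partial S}w(e)\chi_{a_e},\qquad x^+=x+\sum_{e\in\partial S}w(e)\chi_{b_e}.$$

We subtract only inside $S$ and add only outside $S$, and the change at a vertex $v$ is at most $\sum_{e\ni v}w(e)=d(v)$. Thus $0\le x^\pm\le d$. The coordinates of $x^\pm$ sum to $k\pm\delta$, which also shows that $\delta\le\hat k$.

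Hyperedges outside $\partial S$ do not change the probability of $S$. So (3) and (5) give

$$\begin{aligned}p_{t+h}(S)&\le\langle f,x\rangle+h\sum_{e\in\partial S}w(e)\big(f(b_e)-f(a_e)\big)\\&=(1-2h)\langle f,x\rangle+h\langle f,x^-\rangle+h\langle f,x^+\rangle.\end{aligned}$$

All three coefficients are nonnegative, and (1) bounds each inner product. □

### 3.3 Decay of the curve

What remains is the square-root induction of Lovász and Simonovits [8], which we give in full.

*Proof of Theorem 1.* We have $I_0(k)\le\min(1,\beta k)$ and $\beta\ge1/N$. Therefore

$$I_0(k)-\frac kN\le\min\Big(1,\ \beta k,\ \frac{N-k}N\Big)\le\min(1,\beta\hat k)\le\sqrt{\beta\hat k}.$$

Now suppose that at some time $s<t$ we have $I_s(y)\le y/N+C\sqrt{\hat y}$ for all $y\in[0,N]$, with $C\ge0$. Let $S$ be a nonempty proper sweep cut of $p_{s+h}$. Write $k$ for its volume and $\alpha\hat k$ for its cut weight, so that $\phi\le\alpha\le1$.

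Apply Lemma 3.1 to $S$ and insert the bound on $I_s$, using $\hat y\le y$ if $k\le N/2$ and $\hat y\le N-y$ otherwise. The linear terms average to $k/N$, so

$$\begin{aligned}I_{s+h}(k)=p_{s+h}(S)&\le\frac kN+C\sqrt{\hat k}\,\Big(1-2h+h\sqrt{1-\alpha}+h\sqrt{1+\alpha}\Big)\\&\le\frac kN+C\Big(1-\frac{h\phi^2}4\Big)\sqrt{\hat k}.\end{aligned}\tag{6}$$

The last step uses

$$\big(\sqrt{1-\alpha}+\sqrt{1+\alpha}\big)^2=2+2\sqrt{1-\alpha^2}\le4-\alpha^2\le\big(2-\alpha^2/4\big)^2.$$

The final bound in (6) also holds at $k=0$ and $k=N$. It is concave in $k$, and $I_{s+h}$ is linear between sweep volumes, so it holds on all of $[0,N]$. Each step therefore multiplies $C$ by $1-h\phi^2/4\le e^{-h\phi^2/4}$. Starting from $C=\sqrt\beta$ and taking $t/h$ steps gives (2). □

## 4 Discussion of the mixing result

### 4.1 Two consequences

The two corollaries that accompany the theorem in the thesis follow at once.

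First, take $S$ in Lemma 3.1 to be a sweep cut of $p_{t+h}$ with volume $k$ and conductance at least $\phi$. Since $I_t$ is concave and $\delta\ge\phi\hat k$, we obtain the chord inequality [4, Corollary 3]:

$$I_{t+h}(k)\le(1-2h)I_t(k)+hI_t(k-\phi\hat k)+hI_t(k+\phi\hat k).$$

Second, (1) gives $p_t(S)\le I_t(k)$ for any set $S$ of volume $k$. Applying Theorem 1 to $S$ and to its complement yields

$$|p_t(S)-\pi(S)|\le\sqrt{\beta\hat k}\;e^{-\phi^2t/4}.\tag{7}$$

For $\phi>0$, the error is at most $\varepsilon$ once $t\ge2\phi^{-2}\ln(\beta\hat k/\varepsilon^2)$. This is [4, Corollary 5] with the dependence on the accuracy made explicit.

### 4.2 Difference with earlier proofs

**The proof in the thesis.** Inequality (5) is a descendant of an observation in [4, Lemma 3.3]: when a collapsed edge misses the cut, one can add a crossing edge that carries probability only into $S$. Adding edges uses up degree, which forces the doubling in [4, Observation 3.2] and halves the conductance. It also creates a second walk, whose probabilities, sweep cuts and curve must be compared with those of the first. The recursion for that walk is then proved by splitting its edges into four classes and charging them to self-loops.

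In Lemma 3.1 the pair $a_e,b_e$ replaces the collapsed edge, and it enters only an upper bound on the single number $p_{t+h}(S)$. Each cut hyperedge is used once on each side of the cut, so the degree constraints hold automatically. This one lemma does the work of Fact 3.1, Observation 3.2, Lemmas 3.3–3.6 and Corollary 2 of [4].

**The spectral route.** A bound of the shape (2) can also be reached by combining a variance estimate such as [1, Theorem 5.3] with the hypergraph Cheeger inequality [3, Theorem 6.1]. The variance estimate is short, but conductance enters only through the Cheeger inequality. The usual proof of that inequality shifts by a median, separates positive and negative parts, integrates over the level sets of a square and applies Cauchy–Schwarz. A second use of Cauchy–Schwarz then returns from variance to sets.

Section 3 needs none of these steps, because the cut weight appears directly in (4). It also yields the chord inequality, which a variance estimate does not.

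### 4.3 Can the factor 1/4 be dropped?

Theorem 4 of [4] is printed with $e^{-\phi^2t}$, although its proof and its later uses have $e^{-\phi^2t/4}$. The printed form fails already for ordinary graphs. Exponential volume growth is a familiar source of nearly tight examples for Cheeger's inequality. We use a subdivided variant of the exponentially weighted path that appears, for another purpose, in [4, Section 4.1.2]. The proof of Theorem 1 does not depend on this example.

**Claim 4.1.** *There is a simple unweighted graph of conductance at least $\phi=1/7$ such that, for every $h\in(0,\frac12]$, the inequality*

$$I_t(k)\le\sqrt{\hat k}\;e^{-\phi^2t}+\frac kN\tag{8}$$

*fails for some starting vertex, some $t$ and some $k$.*

*Proof.* Let $m=500$. Take vertices $v_0,\dots,v_m$, and for $0\le i<m$ join $v_i$ to $v_{i+1}$ by $2^i$ paths of length two, each with its own midpoint. Glue two copies of this graph at $v_m$, which we call the hub.

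*Conductance.* Along each path of length two, directed towards the hub, send flow $5$ on the first edge and $7$ on the second. The net outflow is $2$ at a midpoint and $5$ at $v_0$. At $v_i$ with $0<i<m$ it is

$$5\cdot2^i-7\cdot2^{i-1}=3\cdot2^{i-1}=d(v_i).$$

So every vertex except the hub has net outflow at least its degree. No edge carries more than $7$, hence $\mathrm{vol}(S)\le7\delta(S)$ whenever $S$ avoids the hub. One side of every cut avoids the hub, so the conductance is at least $1/7$.

*A small eigenvalue.* Let $q=2^{-1/4}>0.84$. Set $y=0$ at the hub. At any other vertex, at distance $j$ from the $v_0$ of its own copy, set $y=q^j$ in the first copy and $y=-q^j$ in the second. Then $\sum_v d(v)y(v)=0$. Since $d(v_i)y(v_i)^2\ge1$ for $i<m$,

$$Y:=\sum_v d(v)y(v)^2=\sum_{uv\in E}\big(y(u)^2+y(v)^2\big)\ge2m.$$

An edge $uv$ that avoids the hub satisfies

$$\frac{(y(u)-y(v))^2}{y(u)^2+y(v)^2}=\frac{(1-q)^2}{1+q^2}<\frac{0.16^2}{1.7}<0.0151.$$

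On the $2^m$ edges at the hub, the squared differences sum to $2^mq^{4m-2}=\sqrt2$. Hence

$$\frac1Y\sum_{uv\in E}(y(u)-y(v))^2<0.0151+\frac{\sqrt2}{1000}<\frac1{60}.$$

Let $A$ be the adjacency matrix. By the Rayleigh principle, $L=I-AD^{-1}$ has an eigenvalue $\lambda\in(0,1/60)$. Let $z$ be a corresponding eigenvector. The columns of $L$ sum to zero, so $\sum_v z(v)=0$.

*Slow mixing.* On a graph, the process (3) is linear, with matrix $M=I-hL$. Suppose that (8) always held. Arguing as for (7), we would have $\|M^s\chi_v-\pi\|_\infty\le\sqrt N\,e^{-sh/49}$ for every vertex $v$ and every integer $s\ge0$. But

$$(1-h\lambda)^sz=M^sz=\sum_v z(v)\,(M^s\chi_v-\pi).$$

Letting $s\to\infty$ gives

$$1-h\lambda\le e^{-h/49}\le\frac1{1+h/49}<1-\frac h{50}.$$

This contradicts $\lambda<1/60$. □

## 5 Conclusion and further work

The mixing theorem for irregular hypergraphs follows from the single-hyperedge inequality (5) and the classical square-root induction. We have not determined the best constant $c$ for which the bound holds with decay $e^{-c\phi^2t}$. Theorem 1 shows that $c=1/4$ works, and Claim 4.1 shows that $c=1$ does not.

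Theorem 1 needs a conductance bound only for the sweep cuts that the process actually produces, which is the form required for local clustering. A clustering algorithm also needs a leaking bound for walks started at a single vertex. That question, raised in [4, Section 6], is not addressed here.
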